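# The Price of Streaming in Representation Retrieval Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source datasets are often assembled one source at a time, and a deployed predictor often cannot be refitted. The Representation Retrieval ($R^2$) framework of Xu and Qu (2025) instead fits all $S$ sources at once. It measures sharing by the *integrativeness* $\gamma_d$, the number of sources that retrieve representer $d$. We ask how much is lost when sources arrive sequentially and nothing already fitted may be revised. For representers linear in $p$ features, we answer this up to universal constants for both of the framework's sharing costs.

We first show that the lasso combined with the Selective Integration Penalty amounts to a fixed charge $k$ per representer plus a unit charge per retrieval. Under this penalty, with arbitrary convex losses, the best possible ratio of the streaming objective to the batch objective has order $\min\{k+1,S,\sqrt p\}^{1/2}$. Under the complexity $\sum_d\sqrt{\gamma_d}$, for which the penalty was proposed as a surrogate, the best ratio for representing given predictors has order $\sqrt{\log(2\min\{S,p\})}$. Explicit deterministic algorithms attain both rates, and the lower bounds hold for all randomized algorithms.

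## 1. Introduction

Combining data from several hospitals, cohorts or assay batches is now routine in biomedical prediction. Such sources are rarely identical and rarely unrelated, so a useful model should let each component be shared by its own subset of them. The $R^2$ framework of Xu and Qu (2025) does this with a dictionary of *representers*, from which each source retrieves a few through a sparse *learner*. Its excess risk bound is governed by $\sum_d\sqrt{\gamma_d}$. Its estimator uses the Selective Integration Penalty (SIP) as a surrogate for that quantity.

A practical difficulty is that sources join at different times. By the time a new hospital arrives, the earlier predictors may have been validated and their training data deleted. One can still add representers and reuse old ones, as in progressive networks (Rusu et al., 2016). However, each representer must then be chosen before its future users are seen. Xu and Qu list online integration as a future direction. We ask a quantitative question about it: *how much of the integration achievable in hindsight can be achieved without revising anything?*

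In this work, we define the *price of streaming* as the smallest worst-case ratio of a streaming objective to the batch optimum, and we determine its order.

| Cost of a unit representer | Better of no sharing and a fixed basis | Price of streaming |
|---|---|---|
| $\gamma_d+k$ (lasso with SIP) | at most $\min\{k+1,S,\sqrt p\}$ | $\asymp\min\{k+1,S,\sqrt p\}^{1/2}$ |
| $\sqrt{\gamma_d}$ | at most $\sqrt{\min\{S,p\}}$ | $\asymp\sqrt{\log(2\min\{S,p\})}$ |

The table refers to representing given predictors exactly. The first price is unchanged for arbitrary convex losses. The second extends, in its dimension-free form, to least squares with well-conditioned designs.

Moreover, we identify why the two costs behave so differently. In batch, SIP rewards sharing even among mutually orthogonal sources, and the integrativeness it then reports is exactly the tuning parameter $k$. A streaming algorithm cannot reproduce this kind of sharing. Our upper bound shows that no other configuration of sources or losses is harder, up to a constant.

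### 1.1 Related works

Batch dictionary learning for multiple tasks was analyzed by Maurer, Pontil and Romera-Paredes (2013). Bach, Mairal and Ponce (2008) observed that an unlimited dictionary turns penalties on the factors into a norm on their product. Section 2 applies their viewpoint to SIP.

Lifelong learning theory has two main branches. One bounds sample sizes or representation updates when tasks share a common representation (Balcan, Blum and Vempala, 2015; Cao, Liu and Vempala, 2022; Wang, Zhang and Vinayak, 2025). The other bounds regret or transfer risk while the dictionary is allowed to change (Alquier, Mai and Pontil, 2017; Denevi et al., 2018). In contrast, we assume no relation among the sources, freeze the past, and charge each representer according to its integrativeness.

The closest work is that of Nikolov, Tang and Ullman (2026), whose row-arrival model for online matrix factorization is our exact-fit model with different costs. They match the $\gamma_2$ factorization norm up to logarithmic factors. They also obtain a constant ratio for the semidefinite program that encloses the rows in a growing ellipsoid of least trace. Their costs are invariant under orthogonal mixing of the dictionary, while integrativeness is not. Section 4 shows that this difference alone can raise the ratio from a constant to $p^{1/4}$. We know of no earlier competitive bounds for costs based on integrativeness.

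We borrow three ideas. Investing as much as one has just paid is the rent-or-buy principle (Karlin et al., 1988), which we analyze in the online primal–dual style (Buchbinder and Naor, 2009). Growing the square root of a Gram matrix comes from full-matrix AdaGrad (Duchi, Hazan and Singer, 2011). Our second lower bound uses Walsh wave packets (see Thiele, 2006).

### 1.2 Organization

Section 2 defines the costs and the streaming model. Section 3 presents the two algorithms. Section 4 states and interprets the bounds, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Preliminaries

We identify a representer $x\mapsto\langle\theta_d,\psi(x)\rangle$ with $\theta_d\in\mathbb R^p$, where $\psi$ is a fixed feature map. This covers linear representers and basis expansions. The Euclidean norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$.

A *solution* is a finite dictionary $\theta_1,\dots,\theta_D$, of any size, together with coefficients $\beta_d^{(s)}$. The predictor of source $s$ is $f_s=\sum_d\beta_d^{(s)}\theta_d$. We write $\beta_d=(\beta_d^{(1)},\dots,\beta_d^{(S)})$ and $\gamma_d=\|\beta_d\|_0$.

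### 2.1 Sharing costs

Let $\phi$ be concave and nondecreasing on $\{0,1,\dots\}$, with $\phi(0)=0<\phi(1)$. For $b\in\mathbb R^S$ with ordered magnitudes $b_1^*\ge b_2^*\ge\cdots$, define the Lorentz norm
$$\|b\|_\phi=\int_0^\infty\phi(\#\{s:|b_s|>h\})\,dh=\sum_j\{\phi(j)-\phi(j-1)\}\,b_j^*.$$
The *sharing cost* of a solution is
$$\mathcal C_\phi=\sum_d\|\theta_d\|\,\|\beta_d\|_\phi .$$
This is the scale-invariant form of $\sum_d\phi(\gamma_d)$. Lemma 2.1 below shows that counting nonzero coefficients literally changes the price by at most a factor of four.

We study two cases. The cost $\mathcal C_{\rm sqrt}$ has $\phi(\gamma)=\sqrt\gamma$. The cost $\mathcal C_k$, for $k\ge0$, has $\phi(\gamma)=\gamma+k$ when $\gamma\ge1$, so
$$\mathcal C_k=\sum_d\|\theta_d\|\,(\|\beta_d\|_1+k\|\beta_d\|_\infty).$$

### 2.2 Streaming algorithms

Source $s$ carries a closed proper convex loss $\ell_s:\mathbb R^p\to[0,\infty]$, such as its empirical risk divided by a tuning parameter. The objective is
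$$\mathcal J=\sum_s\ell_s(f_s)+\mathcal C_\phi ,$$
and $\mathcal J^*$ is its infimum over all solutions. In an *exact-fit* instance, $\ell_s$ is zero at a target $z_s$ and infinite elsewhere.

A *streaming algorithm* receives $\ell_s$ at time $s$, appends finitely many representers, and outputs $\beta^{(s)}$. Earlier representers and coefficients never change, and earlier sources have coefficient zero on new representers.

The *price of streaming* for a class of instances is the infimum of those $R$ for which some algorithm satisfies $\mathbb E\mathcal J\le R\,\mathcal J^*$ on every instance in the class. The algorithm may be randomized and may know $S$.

**Lemma 2.1.**

(a) *Every solution can be replaced by one with the same predictors and cost whose coefficients lie in $\{0,\pm1\}$. Its cost is then $\sum_d\|\theta_d\|\phi(\gamma_d)$.*

(b) *Every streaming algorithm can be converted into one with the same predictors and coefficients in $[-1,1]$, for which $\sum_d\|\theta_d\|\phi(\gamma_d)$ is at most four times the original sharing cost.*

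### 2.3 SIP as a fixed charge

For $S\ge2$ and a common lasso parameter $\lambda_1>0$, the penalty of Xu and Qu is $\lambda_1\sum_s\|\beta^{(s)}\|_1+\lambda_2\mathcal P_\tau$, where
$$\mathcal P_\tau=\sum_d\min\Big(1,\frac{S-\tilde\gamma_d}{S-1}\Big),\qquad \tilde\gamma_d=\sum_s\min\Big(1,\frac{|\beta_d^{(s)}|}{\tau}\Big).$$
Their representers are bounded, and we normalize them by $\|\theta_d\|\le1$. Put
$$\rho=\frac{\lambda_2}{(S-1)\tau\lambda_1},\qquad k=\frac{\rho}{1-\rho}.$$

We assume $\rho<1$. Little is excluded by this: once $\rho>S/(S-1)$, the penalty prefers that every source retrieve even a representer that is identically zero. Let $\mathrm{Pen}$ denote the penalty minus its value $\lambda_2D$ at $\beta=0$, divided by $\lambda_1(1-\rho)$.

**Lemma 2.2.** *Every solution with all $\|\theta_d\|\le1$ satisfies $\mathrm{Pen}\ge\mathcal C_k$. Conversely, any solution with $D$ representers and cost $\mathcal C_k$ can be rewritten with unit representers and unchanged predictors so that $\mathrm{Pen}\le\mathcal C_k+k\tau D$. The rewriting can be done while streaming.*

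Thus, as $\tau\to0$ with $\rho$ fixed, the lasso with SIP is exactly $\mathcal C_k$, both in batch and in streaming.

## 3. Methodology

### 3.1 Dual reinvestment for SIP

Write $K=k+1$. The algorithm keeps a list of unit representers $e$, each with a *capacity* $w(e)$ that bounds the magnitude of any coefficient placed on it. A source pays $1$ per unit for using this capacity, and $K$ per unit for a private representer.

Initially the list is a family $E_0\subset\{\pm p^{-1/2}\}^p$ with zero capacities, chosen so that the signs of a uniformly random member are unbiased and four-wise independent. Such a family of size $O(p^2)$ is given by Alon, Babai and Itai (1986).

**Algorithm 1.** When source $s$ arrives:

1. *Retrieve.* Define
$$h_s(f)=\min\Big\{\sum_e|b_e|+K\|r\|:\ f=\sum_eb_e\,e+r,\ \ |b_e|\le w(e)\Big\}.$$
Let $\hat f_s$ minimize $\ell_s+h_s$, with minimum value $V_s$. Output the corresponding coefficients $b_e$, and store $r$ as a private representer.

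2. *Price.* Choose $u_s\in\partial h_s(\hat f_s)$ with $-u_s\in\partial\ell_s(\hat f_s)$. Set
$$P_s=\sum_ew(e)\,(|\langle u_s,e\rangle|-1)_+,\qquad B_s=V_s+P_s/2 .$$

3. *Reinvest.* Append $e_s=u_s/\|u_s\|$ with capacity $w_s=B_s/K$, using any unit vector if $u_s=0$. Spread a further capacity $B_s/K$ evenly over $E_0$.

Each source solves one convex program. The new shared representer follows the dual vector $u_s$, the direction in which the current dictionary was most expensive. The even investment in $E_0$ produces the dependence on $p^{1/4}$.

### 3.2 Stratified square-root dictionaries

For $\mathcal C_{\rm sqrt}$ we consider exact fit, and serve zero targets with zero coefficients. A representer is inefficient under this cost when its coefficients span many scales. We therefore sort the sources into cells and give each cell its own dictionary.

Let $Q=4p$. A target belongs to *class* $c\in\mathbb Z$ if $Q^{c-1}<\|z_s\|\le Q^c$. The $i$th arrival in class $c$ belongs to *cell* $(c,g)$ if $Q^g\le i<Q^{g+1}$. Put $x_{c,g}=Q^{c-1+g/2}$.

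**Algorithm 2.** In each cell, let $\epsilon=x_{c,g}/p$, and start with $\sqrt\epsilon$ times the coordinate vectors. Number the cell's targets consecutively, and put
$$\Sigma_s=\sum_{t\le s}z_tz_t^\top,\qquad W_s=\Sigma_s^{1/2}+\epsilon I .$$
When $z_s$ arrives:

1. Append representers whose outer products sum to $W_s-W_{s-1}$.
2. Output $\beta_d^{(s)}=\langle\theta_d,W_s^{-1}z_s\rangle$ for every current representer of the cell.

The matrix square root is operator monotone, so $W_s-W_{s-1}\succeq0$ and step 1 is an eigendecomposition. The cell's representers then satisfy $\sum_d\theta_d\theta_d^\top=W_s$, which gives $\sum_d\beta_d^{(s)}\theta_d=z_s$.

Neither algorithm uses the number of sources.

## 4. Theoretical Results

We begin with the batch behavior of the two costs on sources that have nothing in common.

**Lemma 4.1.** *Let the targets $z_1,\dots,z_S$ be orthonormal.*

(a) *Private representers minimize $\mathcal C_{\rm sqrt}$.*

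(b) *For an integer $1\le k\le S$, the minimum of $\mathcal C_k$ is $2\sqrt k\,S$. In every minimizer, each representer with $\theta_d\ne0$ and $\beta_d\ne0$ has $\gamma_d=k$.*

Private representers cost $(k+1)S$ under $\mathcal C_k$. SIP therefore saves a factor of order $\sqrt k$ by mixing unrelated sources, so a high fitted integrativeness is not by itself evidence of common structure. This mixing requires knowledge of future sources. The next theorem shows that it accounts for the whole price of streaming.

**Theorem 4.1.** *Let $R=\min\{k+1,S,\sqrt p\}^{1/2}$, and use the cost $\mathcal C_k$.*

(a) *Algorithm 1 satisfies $\mathcal J\le64R\,\mathcal J^*$ for every sequence of convex losses.*

(b) *For every randomized streaming algorithm, some exact-fit instance has $\mathcal J^*>0$ and $\mathbb E\mathcal J\ge(R/6)\,\mathcal J^*$.*

Two simple strategies give a point of comparison for exact fit. Sharing nothing loses at most $\min\{k+1,S\}$, because $(k+1)\gamma\le\min\{k+1,S\}(\gamma+k)$. Using the coordinate vectors as a fixed dictionary loses at most $\sqrt p$, because $\|\theta\|_1\le\sqrt p\,\|\theta\|$. The optimal price is the square root of the better of these bounds. The nonzero targets in (b) are i.i.d., so a random arrival order does not help.

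The theorem also has a geometric reading. For $k\ge S$, the cost $\mathcal C_k/k$ is within a factor of two of $\sum_d\|\theta_d\|\|\beta_d\|_\infty$. Exact fit then means enclosing the targets in a zonotope of least total generator length. By the little Grothendieck inequality (see Pisier, 2012), the batch value of that problem is within $\sqrt{\pi/2}$ of
$$\min\{(\operatorname{tr}X)^{1/2}:X\succeq z_sz_s^\top\text{ for all }s\}.$$
This is the ellipsoid problem for which Nikolov, Tang and Ullman (2026) obtain a constant ratio. The two problems are thus equivalent in batch, yet the zonotope problem has streaming price of order $\min\{\sqrt S,p^{1/4}\}$.

By Lemma 4.1(a), this obstruction is absent for $\mathcal C_{\rm sqrt}$. A smaller one remains.

**Theorem 4.2.** *Let $R=\sqrt{\log(2\min\{S,p\})}$, and use the cost $\mathcal C_{\rm sqrt}$. There are universal constants $c_0,C_0>0$ such that:*

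(a) *Algorithm 2 satisfies $\mathcal J\le C_0R\,\mathcal J^*$ on every exact-fit instance.*

(b) *For every randomized streaming algorithm, some exact-fit instance has $\mathcal J^*>0$ and $\mathbb E\mathcal J\ge c_0R\,\mathcal J^*$.*

The hard instance consists of logarithmically many orthonormal bases of one subspace. These sources do share structure, and the batch solution exploits it. They arrive in such an order that no streaming algorithm improves on private representers by more than a constant.

Exact fit is not essential to either lower bound. Under the loss $\mu\|f-z_s\|^2$, an algorithm could store its residual $r$ privately at cost
$$\phi(1)\|r\|\le\mu\|r\|^2+\phi(1)^2/(4\mu).$$
Both lower bounds therefore persist for quadratic losses when $\mu$ is large. The square-root construction also gives an upper bound for regression.

**Theorem 4.3.** *Suppose $\ell_s(f)=\ell_s(z_s)+(f-z_s)^\top H_s(f-z_s)$, where $\mu I\preceq H_s\preceq\kappa\mu I$ for a known $\mu>0$. Under the cost $\mathcal C_{\rm sqrt}$, a deterministic streaming algorithm achieves*
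$$\mathcal J\le\big\{2\kappa+\sqrt{2(1+\log S)}\big\}\,\mathcal J^* .$$

Here $z_s$ is the least squares estimate of source $s$. The algorithm shrinks it toward the directions that are prominent among the sources seen so far. For bounded $\kappa$ and $p\ge S$, the order of the bound is optimal by Theorem 4.2(b).

## 5. Discussion

SIP and the complexity $\sum_d\sqrt{\gamma_d}$ are not interchangeable when sources arrive over time. Freezing the past costs a power of the problem size under the first, and the square root of a logarithm under the second.

Three questions remain. First, our bounds concern the penalized objective and the complexity of the dictionary. They are not excess risk bounds, and we have run no numerical experiments. Second, we have not determined the price of $\mathcal C_{\rm sqrt}$ under arbitrary convex losses, nor the price of $\phi(\gamma)=\gamma^\alpha$ for $1/2<\alpha<1$. Third, the upper bounds use Euclidean geometry, so neural network representers would need a different argument.

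## Appendix: Proofs

### A.1 Proof of Lemma 2.1

(a) Fix a representer $\theta$ with coefficient vector $b$. Let $h_1<h_2<\cdots$ be the distinct nonzero values of $|b_s|$, and put $h_0=0$. Replace $\theta$ by the representers $(h_i-h_{i-1})\theta$, with coefficients $\operatorname{sign}(b_s)\mathbb I(|b_s|\ge h_i)$. The predictors are unchanged. So is the cost, by the integral formula for $\|b\|_\phi$.

(b) When $2^{i-1}<|b_s|\le2^i$, let source $s$ use $2^i\theta$ with coefficient $2^{-i}b_s$. Create this representer the first time it is needed. Then
$$\sum_i2^i\phi(\#\{s:2^{i-1}<|b_s|\le2^i\})\le\sum_i4\int_{2^{i-2}}^{2^{i-1}}\phi(\#\{s:|b_s|>h\})\,dh=4\|b\|_\phi .\qquad\blacksquare$$

### A.2 Proof of Lemma 2.2

We have $\min\{1,(S-\tilde\gamma)/(S-1)\}=1-(\tilde\gamma-1)_+/(S-1)$. A representer with coefficients $b$ therefore contributes
$$\frac1{1-\rho}\Big\{\|b\|_1-\rho\Big(\sum_s\min(|b_s|,\tau)-\tau\Big)_+\Big\}\tag{1}$$
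to $\mathrm{Pen}$. Dropping the largest entry of $b$ shows that the positive part is at most $\|b\|_1-\|b\|_\infty$. Hence (1) is at least $\|b\|_1+k\|b\|_\infty$, which proves the first claim.

If $\|b\|_\infty\le\tau$, then (1) is at most $\|b\|_1+k\tau$. Given any solution, discard zero representers and rescale the others to unit norm. Replace each by copies $i=1,2,\dots$, where copy $i$ receives the coefficient
$$\operatorname{sign}(b_s)\min\{\tau,\,(|b_s|-(i-1)\tau)_+\}.$$
This depends only on $b_s$, so it can be done while streaming. The $\lceil\|b\|_\infty/\tau\rceil$ copies that are used contribute at most $\|b\|_1+k\|b\|_\infty+k\tau$ in total. $\blacksquare$

### A.3 Proof of Lemma 4.1

Every exact solution satisfies
$$S=\sum_d\Big\langle\theta_d,\sum_s\beta_d^{(s)}z_s\Big\rangle\le\sum_d\|\theta_d\|\|\beta_d\| .$$
For $\phi(\gamma)=\sqrt\gamma$, the integral formula and the triangle inequality give $\|b\|\le\|b\|_\phi$. Private representers cost $S$, so (a) follows.

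For (b), note that
$$2\sqrt k\,\|b\|\le2\sqrt{k\|b\|_1\|b\|_\infty}\le\|b\|_1+k\|b\|_\infty .$$
For $b\ne0$, equality throughout requires exactly $k$ nonzero entries, all of equal magnitude. It remains to attain the resulting bound $2\sqrt k\,S$.

Let $\sigma$ be uniform over vectors in $\{0,\pm1\}^S$ with $k$ nonzero entries. Then $z_s=(S/k)\,\mathbb E[\sigma_s\sum_t\sigma_tz_t]$. This is a finite solution of cost $(S/k)\cdot\sqrt k\cdot2k$. $\blacksquare$

### A.4 Proof of Theorem 4.1(a)

**Step 1: the basic inequality.** The function $h_s$ is convex, with $\|f\|\le h_s(f)\le K\|f\|$. Hence $\hat f_s$ exists, and $u_s$ exists by the subdifferential sum rule.

Since $h_s$ is an infimal convolution, its conjugate equals $\sum_ew(e)(|\langle u,e\rangle|-1)_+$ for $\|u\|\le K$ and is infinite otherwise. Thus $\|u_s\|\le K$ and $h_s(\hat f_s)=\langle u_s,\hat f_s\rangle-P_s$. Combining this with $-u_s\in\partial\ell_s(\hat f_s)$ gives, for every $f$,
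$$B_s-\ell_s(f)\le\langle u_s,f\rangle-P_s/2.\tag{2}$$

Let $B=\sum_sB_s$. The values $V_s$ pay for the losses, the private representers and the $\ell_1$ terms of the listed representers. The remaining $\ell_\infty$ terms cost at most $k$ times the total capacity $2B/K$. Therefore
$$\mathcal J\le3B.\tag{3}$$

**Step 2: the comparator.** Fix any solution of finite objective $J$. By Lemma 2.1(a), we may write its predictors as $f_s=\sum_j\sigma_{sj}\theta_j$ with $\sigma_{sj}\in\{0,\pm1\}$ and nonempty supports $A_j=\{s:\sigma_{sj}\ne0\}$. Put
$$\gamma_j=|A_j|,\qquad a_j=\|\theta_j\|,\qquad C=\sum_ja_j(\gamma_j+k),\qquad \omega_s=\sum_{j:\,s\in A_j}a_j .$$
Then $J=\sum_s\ell_s(f_s)+C$ and $\gamma_j+k\ge\max(\gamma_j,K)$. In particular, (2) gives $B_s\le\ell_s(f_s)+K\omega_s\le J$.

For a set $\mathcal T$ of sources, let $N_j(\mathcal T)=\|\sum_{s\in A_j\cap\mathcal T}\sigma_{sj}u_s\|$. Summing (2) yields
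$$\sum_{s\in\mathcal T}\{B_s-\ell_s(f_s)\}\le\sum_ja_jN_j(\mathcal T)-\frac12\sum_{s\in\mathcal T}P_s.\tag{4}$$

For $t<s$, put $\pi_{st}=(|\langle u_s,e_t\rangle|-1)_+$. By the definition of $P_s$,
$$\sum_{t<s}w_t\pi_{st}\le P_s\quad\text{for each }s.\tag{5}$$
Expanding the square, with all indices in $A_j\cap\mathcal T$, gives
$$N_j(\mathcal T)^2\le\sum_s\|u_s\|^2+2\sum_{t<s}\|u_t\|(1+\pi_{st}).\tag{6}$$

**Step 3: sources with bounded dual vectors.** Suppose $\|u_s\|\le M$ on $\mathcal T$, and let $\lambda>0$. We claim that
$$\sum_{s\in\mathcal T}\{B_s-\ell_s(f_s)\}\le\sum_ja_j\Big(\lambda\gamma_j+M\sqrt{\gamma_j}+\sqrt M\gamma_j+\frac{MK}\lambda\Big).\tag{7}$$

Let $\mathcal H=\{s\in\mathcal T:B_s-\ell_s(f_s)>\lambda\omega_s\}$. The sources in $\mathcal T\setminus\mathcal H$ contribute at most $\lambda\sum_s\omega_s=\lambda\sum_ja_j\gamma_j$.

Each $t\in\mathcal H$ satisfies $\omega_t\le B_t/\lambda=Kw_t/\lambda$. Let $G_j$ be the sum of $\pi_{st}$ over pairs $t<s$ in $A_j\cap\mathcal H$. By (5),
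$$\sum_ja_jG_j\le\sum_{t<s\text{ in }\mathcal H}\omega_t\pi_{st}\le\frac K\lambda\sum_{s\in\mathcal H}P_s .$$
By (6), $N_j(\mathcal H)^2\le M^2\gamma_j+M\gamma_j^2+2MG_j$. The arithmetic–geometric mean inequality then gives
$$N_j(\mathcal H)\le M\sqrt{\gamma_j}+\sqrt M\gamma_j+\frac{MK}\lambda+\frac{\lambda G_j}{2K}.$$
Substitute this in (4) for the set $\mathcal H$. The terms in $G_j$ are absorbed by $-\frac12\sum_{\mathcal H}P_s$, which proves (7).

If $M\le K$ and $\lambda=\sqrt M$, each of the four terms in parentheses in (7) is at most $\sqrt M(\gamma_j+k)$. Hence
$$\sum_{s\in\mathcal T}\{B_s-\ell_s(f_s)\}\le4\sqrt M\,C.\tag{8}$$

Taking all sources and $M=K$ gives $B\le4\sqrt K\,J$. If $S\le K$, use (7) with $M=K$ and $\lambda=K/\sqrt S$ instead. Each of the four terms is then at most $K\sqrt S$, so $B\le4\sqrt S\,J$. In both cases,
$$B\le4\min\{K,S\}^{1/2}J.\tag{9}$$

**Step 4: the dimension bound.** Put $q=\sqrt{3p}$. We show that $B\le16\sqrt q\,J$. By (9), we may assume $2q<K$ and $B>0$.

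For $e$ uniform on $E_0$, the variable $\xi=\langle u,e\rangle$ has $\mathbb E\xi^2=\|u\|^2/p$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Hölder's inequality gives
$$\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}\ge\|u\|/q .$$

Call $s$ *late* if $\sum_{t<s}B_t\ge B/2$. Since every $B_s\le J$, the sum of $B_s$ over late sources is at least $B/2-J$. The late sources with $\|u_s\|\le2q$ are covered by (8) with $M=2q$. Let $\mathcal T$ consist of the other late sources, and put $P=\sum_{s\in\mathcal T}P_s$.

When $s\in\mathcal T$ arrives, $E_0$ has total capacity at least $B/(2K)$. By Jensen's inequality,
$$P_s\ge\frac B{2K}\Big(\frac{\|u_s\|}q-1\Big)\ge\frac{\|u_s\|}\eta,\qquad\text{where }\eta=\frac{4Kq}B .$$
Thus $\|u_s\|\le\eta P_s\le2\eta Kw_s$ on $\mathcal T$. Using these bounds, $\|u_s\|\le K$ and (5) in (6), we obtain
$$N_j(\mathcal T)^2\le K\eta P+2\gamma_j\eta P+4K\eta P\le\frac{7\eta P(\gamma_j+k)^2}K .$$
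Consequently
$$\sum_ja_jN_j(\mathcal T)\le C\sqrt{28qP/B}\le P/2+14qC^2/B .$$

Apply (4) to $\mathcal T$, and add (8) for the remaining late sources. This gives
$$B/2-J\le4\sqrt{2q}\,J+14qJ^2/B .$$
With $y=B/(\sqrt q\,J)$, it follows that $y/2\le7+14/y$, and so $y\le16$.

Finally, $3\cdot16\cdot3^{1/4}<64$. Combining this step with (3) and (9), and taking the infimum over comparators, completes the proof. $\blacksquare$

### A.5 Proof of Theorem 4.1(b)

Let $m=\lfloor R^2\rfloor\ge R^2/2$. Draw $z_1,\dots,z_m$ independently and uniformly from $\{\pm p^{-1/2}\}^p$, and set the other targets to zero.

*Batch cost.* For each $\sigma\in\{\pm1\}^m$, take the representer $2^{-m}\sum_t\sigma_tz_t$ with coefficients $\sigma$. This solution is exact, and the lengths of its representers sum to at most $\sqrt m$. Hence $\mathcal J^*\le\sqrt m(m+k)\le2K\sqrt m$ for every draw.

*Streaming cost.* Put $m_d(s)=\max_{t\le s}|\beta_d^{(t)}|$ and $\Lambda_s=\sum_dm_d(s)\|\theta_d\|$, with $m_d(0)=0$. Exact fit gives
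$$1=\sum_d\beta_d^{(s)}\langle\theta_d,z_s\rangle\le\sum_dm_d(s-1)\,|\langle\theta_d,z_s\rangle|+\Lambda_s-\Lambda_{s-1}.$$
The representers and weights in the last sum are fixed before $z_s$ is drawn, and $\mathbb E|\langle\theta,z_s\rangle|\le\|\theta\|/\sqrt p$ for fixed $\theta$. Summing over $s\le m$ and taking expectations yields
$$m\le(1+m/\sqrt p)\,\mathbb E\Lambda_m\le2\,\mathbb E\Lambda_m .$$

Since $\mathcal C_k\ge K\Lambda_m$, the expected cost is at least $Km/2$. Some draw therefore has ratio at least $\sqrt m/4\ge R/6$. $\blacksquare$

### A.6 Proof of Theorem 4.2(a)

From here on, $\phi(\gamma)=\sqrt\gamma$. We use two elementary facts.

The first is the inequality underlying full-matrix AdaGrad. Let $\Sigma\succeq0$, $U_0=\Sigma^{1/2}$ and $U=(\Sigma+zz^\top)^{1/2}$. With inverses taken on the range of $U$,
$$z^\top U^{-1}z\le2(\operatorname{tr}U-\operatorname{tr}U_0).\tag{10}$$
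Indeed, the right side minus the left side equals $\operatorname{tr}\{(U-U_0)U^{-1}(U-U_0)\}\ge0$.

Second, suppose $b$ has at most $n$ nonzero entries. Since $\sqrt j-\sqrt{j-1}\le j^{-1/2}$, the Cauchy–Schwarz inequality gives, for every integer $n'\ge0$,
$$\|b\|_\phi\le\sqrt{n'}\,\|b\|_\infty+\Big(\sum_{n'<j\le n}\frac1j\Big)^{1/2}\|b\|.\tag{11}$$

**Step 1: the cost of one cell.** Let $Z_{c,g}$ be the matrix of the targets in cell $(c,g)$, and put $T_{c,g}=\|Z_{c,g}\|_*+x_{c,g}$. This is the trace of the cell's final matrix $W$, so $\sum_d\|\theta_d\|^2=T_{c,g}$.

We also have $\sum_d(\beta_d^{(s)})^2=z_s^\top W_s^{-1}z_s$, which sums over the cell to at most $2T_{c,g}$ by (10). Therefore
$$\sum_d\|\theta_d\|\|\beta_d\|\le\sqrt2\,T_{c,g}.$$
Moreover, $\|W_s^{-1}z_s\|\le Q^c/\epsilon\le Q^{2-g/2}$, so $\|\beta_d\|_\infty\le Q^{2-g/2}\|\theta_d\|$.

Apply (11) with $n=Q^{g+1}$, taking $n'=Q^{g-4}$ if $g\ge4$ and $n'=0$ otherwise. Alternatively, apply it with $n=S$ and $n'=0$. In all cases $\sqrt{n'}\|\beta_d\|_\infty\le\|\theta_d\|$. The cell therefore costs at most
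$$(1+\sqrt{2L})\,T_{c,g},\qquad L=1+\min\{\log S,\,5\log Q\}.\tag{12}$$
It remains to show that $\sum T_{c,g}\le28\mathcal J^*$. All sums over cells below run over nonempty cells.

**Step 2: the terms $x_{c,g}$.** Let $\nu_1\ge\nu_2\ge\cdots$ be the ordered norms of all targets, padded with zeros. Every exact solution has $\|z_s\|\le\sum_d|\beta_d^{(s)}|\|\theta_d\|$, so $\|\nu\|_\phi\le\mathcal J^*$.

Grouping the indices $Q^{g-1}<j\le Q^g$ and using $Q\ge4$ gives $\sum_gQ^{g/2}\nu_{Q^g}\le2\|\nu\|_\phi$. If cell $(c,g)$ is nonempty, then $Q^{c-1}<\nu_{Q^g}$. Summing a geometric series in $c$,
$$\sum_{c,g}x_{c,g}\le\frac43\sum_gQ^{g/2}\nu_{Q^g}\le3\mathcal J^*.\tag{13}$$

**Step 3: at most one cell for each $g$.** Let $\mathcal F$ be a family containing at most one cell for each $g$. For $s$ in a cell of $\mathcal F$, put $\zeta_s=W^{-1}z_s$, where $W$ is that cell's final matrix. Put $\zeta_s=0$ for the other sources. Within cell $(c,g)$,
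$$\sum_s\zeta_s\zeta_s^\top\preceq I,\qquad\|\zeta_s\|\le Q^{2-g/2},\qquad\sum_s\langle\zeta_s,z_s\rangle\ge\|Z_{c,g}\|_*-x_{c,g}.$$
The last inequality follows by applying $t^2/(t+\epsilon)\ge t-\epsilon$ to each singular value $t$.

Let $\sigma\in\{0,\pm1\}^S$ have $\gamma=Q^y\ge1$ nonzero entries. The contribution of cell $(c,g)$ to $\sum_s\sigma_s\zeta_s$ has norm at most
$$\min\{\sqrt\gamma,\ Q^{(g+1)/2},\ \gamma Q^{2-g/2}\}=\sqrt\gamma\,\min\{1,\ Q^{(g+1-y)/2},\ Q^{(y+4-g)/2}\}.$$
The last minimum sums to at most $2$ over $g\le y-1$, and to at most $2$ over $g\ge y+4$. At most five integers lie in between. Hence $\|\sum_s\sigma_s\zeta_s\|\le9\sqrt\gamma$.

By Lemma 2.1(a), this implies $\sum_s\langle\zeta_s,z_s\rangle\le9\mathcal J^*$. Thus
$$\sum_{\mathcal F}\|Z_{c,g}\|_*\le9\mathcal J^*+\sum_{\mathcal F}x_{c,g}.\tag{14}$$

**Step 4: all cells.** For each $g$ that occurs, let $c_g$ be the largest $c$ with $(c,g)$ nonempty. Apply (14) to the families $\{(c_g,g)\}$ and $\{(c_g-1,g)\}$. For $c\le c_g-2$, use
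$$\|Z_{c,g}\|_*\le\sqrt p\,\|Z_{c,g}\|_F\le Q^{c+1+g/2}=Q^{2-(c_g-c)}x_{c_g,g}.$$
For each $g$, these bounds sum to at most $\frac43x_{c_g,g}$.

With (13), we obtain $\sum\|Z_{c,g}\|_*\le(18+3+4)\mathcal J^*$, and hence $\sum T_{c,g}\le28\mathcal J^*$. The claim follows from (12). $\blacksquare$

### A.7 Proof of Theorem 4.2(b)

Let $r=\lfloor\log_{32}\min\{S,p\}\rfloor$, $N=2^r$ and $n=(r+1)N$. Then $n\le S$ and $Nn^2\le p$. We use the first $n$ sources and give the rest zero targets.

**The instance.** For each dyadic interval $I\subset\{1,\dots,N\}$, define the Walsh basis $\mathcal W(I)$ of $\mathbb R^I$ recursively. A singleton has its coordinate vector. If $I$ has left half $I'$, then $\mathcal W(I)$ consists of the vectors $(v\pm\tilde v)/\sqrt2$, where $v\in\mathcal W(I')$ and $\tilde v$ is its translate to the right half. Induction shows that these bases are orthonormal and have the following property.

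> (W) If $I\subset I^+$, the restriction to $I$ of any element of $\mathcal W(I^+)$ is $\pm(|I|/|I^+|)^{1/2}$ times a single element of $\mathcal W(I)$.

List the vectors of all these bases as $v_1,\dots,v_n$, so that the right endpoint $i(s)$ of the interval of $v_s$ is nondecreasing in $s$.

Take $N$ disjoint blocks of $n^2$ coordinates in $\mathbb R^p$. Let $\xi_i$ be supported on block $i$, with all entries independent and uniform on $\{\pm1/n\}$. The $\xi_i$ are orthonormal. The targets are $z_s=\sum_iv_s(i)\xi_i$.

**Batch cost.** For each $\sigma\in\{\pm1\}^N$, take the representer $2^{-N}\sum_i\sigma_i\xi_i$ with coefficients $\langle v_s,\sigma\rangle$. This solution is exact. By Hoeffding's and Jensen's inequalities,
$$\mathcal J^*\le\sqrt N\int_0^\infty(2ne^{-h^2/2})^{1/2}dh=\sqrt{2\pi Nn}=n\sqrt{\frac{2\pi}{r+1}}.\tag{15}$$

**Overlap of future sources with the past.** Fix $t$. Split $z_s=z_s^{\le t}+z_s^{>t}$ according to whether $i\le i(t)$ or $i>i(t)$. Let $b\in[-1,1]^n$ have $\gamma$ nonzero entries, all at times $s\ge t$. We claim that
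$$\Big\|\sum_sb_sz_s^{\le t}\Big\|\le(1+\sqrt2)\sqrt\gamma.\tag{16}$$

For $s\ge t$, the interval of $v_s$ either contains $i(t)$ or lies entirely to its right. Sources of the second kind contribute zero, so discard them. The remaining intervals form a chain. By (W), each remaining $v_s$ has a nonzero inner product with at most one remaining vector lying $j$ levels below it, and that inner product has magnitude $2^{-j/2}$. Hence, over the remaining sources,
$$\Big\|\sum_sb_sv_s\Big\|^2\le\gamma\Big(1+2\sum_{j\ge1}2^{-j/2}\Big)=(1+\sqrt2)^2\gamma .$$
Orthogonal projection does not increase the norm, which proves (16).

**Streaming cost.** Consider only the first $n$ sources, and convert the algorithm by Lemma 2.1(b). Discard unused representers, and let $t_d$ be the time at which $\theta_d$ is first retrieved. By (16),
$$n=\sum_d\Big\langle\theta_d,\sum_s\beta_d^{(s)}z_s\Big\rangle\le(1+\sqrt2)\sum_d\|\theta_d\|\sqrt{\gamma_d}+\sum_t\sum_{d:\,t_d=t}\sum_s|\langle\theta_d,z_s^{>t}\rangle| .$$

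Condition on the algorithm's randomness and on $\xi_1,\dots,\xi_{i(t)}$. This determines the first $t$ targets, and so the representers with $t_d=t$. Each $\langle\theta_d,z_s^{>t}\rangle$ then has second moment at most $\|\theta_d\|^2/n^2$. The triple sum thus has expectation at most $\mathbb E\sum_d\|\theta_d\|$.

Since $\gamma_d\ge1$, we conclude that
$$n\le4(2+\sqrt2)\,\mathbb E\mathcal J\le14\,\mathbb E\mathcal J .$$
By (15), some draw has ratio at least $\sqrt{r+1}/36$. This is at least a universal constant times $R$. $\blacksquare$

### A.8 Proof of Theorem 4.3

Let $\delta=1/\mu$. Use a single dictionary, initially empty, and put
$$W_s=\Big(\delta^2I+\sum_{t\le s}z_tz_t^\top\Big)^{1/2},\qquad u_s=W_s^{-1}z_s .$$
At time $s$, append representers whose outer products sum to $W_s-W_{s-1}$, and output $\beta_d^{(s)}=\langle\theta_d,u_s\rangle$. The predictor is $(W_s-\delta I)u_s=z_s-\delta u_s$.

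Let $t_i$ be the singular values of the target matrix $Z$. Put
$$T=\sum_d\|\theta_d\|^2=\sum_i\Big(\sqrt{t_i^2+\delta^2}-\delta\Big).$$
By (10),
$$\delta\sum_s\|u_s\|^2+\sum_d\|\beta_d\|^2=\sum_sz_s^\top W_s^{-1}z_s\le2T .$$
The total loss therefore exceeds $\sum_s\ell_s(z_s)$ by at most $2\kappa T$. By (11) and the Cauchy–Schwarz inequality, the sharing cost is at most $\sqrt{2(1+\log S)}\,T$.

Any solution with predictor matrix $F$ has $\mathcal C_{\rm sqrt}\ge\sum_d\|\theta_d\|\|\beta_d\|\ge\|F\|_*$. The function $\mu\|Z-F\|_F^2+\|F\|_*$ is minimized by soft thresholding the singular values of $Z$ (Cai, Candès and Shen, 2010). Hence
$$\mathcal J^*\ge\sum_s\ell_s(z_s)+\sum_i\chi(t_i),$$
where $\chi(t)=t^2/\delta$ for $t\le\delta/2$ and $\chi(t)=t-\delta/4$ otherwise.

Finally, $\chi(0)=0$ and $\chi'(t)=\min\{2t/\delta,1\}\ge t/\sqrt{t^2+\delta^2}$. Thus $\sum_i\chi(t_i)\ge T$, and the bound follows. $\blacksquare$
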